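# Minimax identification of gene-environment interactions from corrupted and heavy-tailed data

Claude

*Autonomous unpublished manuscript*

Running head: G×E identification with corrupted records

## Abstract

In a varying-coefficient model for gene-environment (G×E) interaction, each variant has a varying, a non-zero constant or a zero effect. We determine, up to constant factors, how strong the effects must be for this classification to be recovered when m of the n records are replaced arbitrarily and the errors have only a bounded conditional moment of order q > 1. The threshold for a varying effect is the maximum of five explicit terms, two of which arise from the joint action of corruption and heavy tails. A procedure based on linear programming attains it, and a matching lower bound holds for every procedure. The upper bound assumes Hölder smoothness r > 1, bounded and well-conditioned covariates whose local Gram matrices have approximately sparse inverses, and a growth condition on sparsity, dimension and m. Tuning uses r, q and upper bounds on the sparsity, on m and on the model constants. The number of variants may grow exponentially in a power of n. We also give conditions under which the optimal rate for the curves and the oracle distribution of the constant effects survive corruption.

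**Key words:** Adversarial contamination; Heavy-tailed error; Minimax separation; Structure identification; Varying-coefficient model

## 1 Introduction

The effect of a genetic variant on a trait may change with a continuous exposure such as body mass index. A varying-coefficient model expresses this through one function per variant. A non-constant function indicates G×E interaction, a non-zero constant indicates a main effect only, and the zero function indicates no effect. Real phenotypes are often heavy-tailed, and some records have a wrong genotype, exposure or response.

Building on Tang et al. [2], Wu, Zhong and Cui [1] showed that a two-stage SCAD estimator separates the three classes consistently and estimates the curves at rate $n^{-r/(2r+1)}$ (their Theorem 1). They also obtained an oracle normal limit for the constants (their Theorem 2). Their theory has a fixed number of variants, fixed effects and finite error variance. Structure identification in growing dimension was studied by Lian [3], Cheng et al. [4] and Li et al. [5], and minimax estimation by Klopp and Pensky [6]; see also Lu et al. [7]. These guarantees assume that every record follows the model. Robust losses have been used for G×E analysis [8], but we know of no result giving the weakest interaction that can be identified from corrupted data.

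The closest results concern simpler models. Without corruption, the white noise threshold for selecting smooth components follows Ingster's testing rate [9], as shown by Comminges and Dalalyan [10]. Testing a Gaussian mean under corruption was treated by Narayanan [11], Canonne et al. [12] and, under convex constraints, Li and Neykov [13]. Tang et al. [14] consider non-Gaussian means, and related phase transitions occur in tolerant testing [15, 16]. For estimating a regression function from corrupted data, see Zhao and Wan [17] and Li and Neykov [18].

We obtain the minimax identification thresholds for every moment order $q>1$, with no logarithmic gap, under assumptions (A1)–(A5) below. For example, with $d$ variants, error probability $\alpha$ and bounded variance, the threshold for an interaction is of order

$$
\Big\{\frac{m+\log(d/\alpha)}{n^2}\Big\}^{r/(4r+1)}+\Big\{\frac{m+\log(d/\alpha)}{n}\Big\}^{1/2}.
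$$

It starts to rise once $m$ exceeds $\log(d/\alpha)$, whereas Gaussian mean testing tolerates about $\sqrt n$ corrupted records at no cost [12, 13]. It remains below the estimation rate when $m+\log(d/\alpha)=o(n^{1/(2r+1)})$. With $m=0$, $q=2$ and fixed $d$, our results give the conclusions of both theorems of [1], for a different estimator.

Section 2 describes the model, the algorithm and the theorems. Section 3 discusses their scope. All proofs are in the Appendix.

## 2 Statistical Method

### 2.1 Varying-coefficient model with corrupted records

The clean records $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, are i.i.d. and satisfy

$$
Y_i=\sum_{j=0}^d\beta_j(Z_i)X_{ij}+\varepsilon_i,\qquad X_{i0}=1,\quad Z_i\in[0,1],\quad \|X_i\|_\infty\le K. \tag{1}
$$

We observe a sample that differs from the clean one in at most $m$ records. The positions and values of the replacements may depend on the whole clean sample. After projection, we may assume that all observed covariates obey the constraints in (1).

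Let $\mathcal V,\mathcal C,\mathcal Z\subset\{1,\dots,d\}$ index the varying, non-zero constant and zero coefficients. Write $\|\cdot\|$ for the $L_2[0,1]$ norm and $\bar\beta_j=\int_0^1\beta_j$. The strength of an interaction is $\|\beta_j-\bar\beta_j\|$.

Fix the smoothness $r>1$ and the moment order $q\in(1,\infty)$. For $\alpha\in[1/n,1/8]$, put

$$
p=\frac q{q-1},\quad \nu=\max(2,p),\quad \kappa=\min\Big\{\frac1p,\frac{2r+1}{2rp+2}\Big\},\quad t=\log\frac d\alpha,\quad \eta=\frac{m+t}n .
$$

The threshold for varying effects will be $\rho=\max(\rho_1,\dots,\rho_5)$, where

$$
\rho_1=\Big(\frac t{n^2}\Big)^{\frac r{4r+1}},\quad
\rho_2=\Big(\frac tn\Big)^{\frac12},\quad
\rho_3=\Big(\frac\eta n\Big)^{\frac r{2rp+1}},\quad
\rho_4=\Big(\frac{\eta^2}n\Big)^{\frac r{2rp+2r+1}},\quad
\rho_5=\eta^\kappa. \tag{2}
$$

The threshold for constant effects and the clean estimation rate will be

$$
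\tau=\max\{(t/n)^{1/2},\eta^{1/p}\},\qquad a_0=n^{-r/(r\nu+1)}.
$$

Let $s\ge1$ bound the number of non-zero coefficients, and put $\ell=\lceil r\rceil-1$ and $\bar s=(\ell+1)s$. To a dyadic interval $I$ with length $h$ and left endpoint $z_I$, attach

$$
a=h^r,\quad N=nh,\quad M=a^{1-p},\quad \phi_I(z)=\big(\{(z-z_I)/h\}^l\big)_{l=0}^\ell,\quad U_i=X_i\otimes\phi_I(Z_i).
$$

The local Gram matrix of a clean record is $G_I=h^{-1}E[U_1U_1^T1\{Z_1\in I\}]$. The dyadic parent of $I$ is $I^*$. For a vector $\gamma$ of the same length as $U_i$, the block belonging to $X_j$ is $\gamma_j$.

### 2.2 Computational Algorithm

Write $[x]_M=\max\{-M,\min(x,M)\}$. Let $H$ keep the $\bar s$ entries of a vector that are largest in absolute value and set the others to zero. Let $h(x)$ be the largest dyadic length with $h^r\le x$. Define

$$
\mathcal H=\{h\text{ dyadic}:\ h(n^{-1/\nu})\le h\le h(1/(2s))\},\qquad \mathcal H_0=\{h\in\mathcal H:h^r\ge a_0\}.
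$$

The tuning parameters $\lambda,\theta,A_1,A_2,\dots$ are specified in Section 2.3.

**Local fit on $I$ with centre $\mu(x,z)$ and margin $\Gamma$.** From the observed records, form

$$
y_i=\mu(X_i,Z_i)+[Y_i-\mu(X_i,Z_i)]_{M+\Gamma},\qquad
\hat G=\frac1N\sum_{Z_i\in I}U_iU_i^T,\qquad \hat g=\frac1N\sum_{Z_i\in I}U_iy_i .
$$

For each coordinate vector $\mathbf e_l$, let $\check\omega_l$ minimize $\|\hat G\omega-\mathbf e_l\|_\infty$ over $\|\omega\|_1\le K$. Let $\hat\Omega$ have rows $H\check\omega_l$. Starting from zero, perform $\lceil\log_2n\rceil+1$ updates

$$
\gamma\leftarrow H\gamma+\hat\Omega(\hat g-\hat GH\gamma), \tag{3}
$$

and call the result $\hat\gamma$. This combines constrained inverse estimation [19], debiasing [20] and iterative hard thresholding [21].

**Stage 1 (pilot).** On each interval $I$ of length $h(\theta/(A_1s))$, fit with $\mu=0$ and $\Gamma=sK^2$. Set $\tilde\beta_j=\phi_I^T(H\hat\gamma)_j$ on $I$.

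**Stage 2 (local estimates).** On each interval $I$ with length in $\mathcal H$, fit with $\mu(x,z)=x^T\tilde\beta(z)$ and $\Gamma=\theta$. For $z\in I^*$, set

$$
\hat\beta_{jI}(z)=\tilde\beta_j(z)+[\phi_I(z)^T\hat\gamma_j-\tilde\beta_j(z)]_{A_2/s}.
$$

**Stage 3 (means and curves).** Set $\hat c_j=\sum_{|I|=h(\tau)}\int_I\hat\beta_{jI}$. Let $I_h(z)$ be the dyadic interval of length $h$ containing $z$. Let $\hat h$ be the smallest element of $\mathcal H_0$ for which the intervals

$$
\big[\hat\beta_{jI_h(z)}(z)-A_3h^r,\ \hat\beta_{jI_h(z)}(z)+A_3h^r\big],\qquad h\in\mathcal H_0,\ h\ge\hat h,
$$

have a common point. Set $\hat f_j(z)=\hat\beta_{jI_{\hat h}(z)}(z)$. This is Lepski's rule in the form of [22]. Here it selects the clipping level together with the bandwidth.

**Stage 4 (classification).** Put $\check c_j=\rho\lfloor\hat c_j/\rho\rfloor$ and $\psi(x)=\lambda\tanh(x/\lambda)$. Let $P$ run over the dyadic intervals of length $2h(\rho)$, with halves $P^-$ and $P^+$. Compute

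$$
S_j=\sum_P\int_P\psi(\hat\beta_{jP^-}-\check c_j)\,\psi(\hat\beta_{jP^+}-\check c_j),\qquad
T_j=\big\|(|\hat f_j-\check c_j|-A_4\lambda)_+\big\| .
$$

The statistic $S_j$ detects weak, widely spread interactions, and $T_j$ detects concentrated ones. Assign $j\ge1$ to $\hat{\mathcal V}$ if $T_j+(S_j)_+^{1/2}>A_5\rho$. Otherwise assign it to $\hat{\mathcal C}$ if $|\hat c_j|>A_6\tau$, and to $\hat{\mathcal Z}$ if not. The final estimate $\hat\beta_j$ is $\hat f_j$, $\hat c_j$ or $0$, respectively, and $\hat\beta_0=\hat f_0$.

The number of linear programs, matrix operations and one-dimensional integrals is polynomial in $n$ and $d$.

### 2.3 Selection of tuning parameters

We take

$$
\lambda=\max\big\{\rho,\ (n\rho^{1/r})^{-1/2},\ (n\rho^{p-1+1/r})^{-1}\big\},\qquad \theta=\rho/\lambda . \tag{4}
$$

Up to a constant, $\lambda$ bounds both the noise level of a local estimate at length $h(\rho)$ and the influence of one clipped response on it. The constants $A_1,\dots,A_7$ are chosen sufficiently large, in that order, and then $c_0$ in (A5) sufficiently small. These and the generic positive constants $c,C$ depend only on $(r,q,K)$.

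### 2.4 Asymptotic Results

The assumptions concern the clean distribution.

**(A1)** At most $s$ of $\beta_0,\dots,\beta_d$ are non-zero. Their derivatives of orders $0,\dots,\ell$ are bounded by $K$, and $|\beta_j^{(\ell)}(z)-\beta_j^{(\ell)}(z')|\le K|z-z'|^{r-\ell}$.

**(A2)** The density of $Z$ lies between $1/K$ and $K$.

**(A3)** For every $z$, the matrix $\Sigma(z)=E(XX^T\mid Z=z)$ has smallest eigenvalue at least $1/K$ and absolute row sums at most $K$. For every dyadic $I$, each row of $\Omega_I=G_I^{-1}$ has $\ell_1$ norm at most $K$ and is within $\ell_1$ distance $1/n$ of a vector with at most $\bar s$ non-zero entries.

**(A4)** $E(\varepsilon\mid X,Z)=0$ and $E(|\varepsilon|^q\mid X,Z)\le K^q$.

**(A5)** $s\log^{3/2}(nd)\le c_0n^{2(r-1)/(2r\nu+1)}$ and $(s/\theta)^{\nu+1/r}m\le c_0n$.

For fixed $d$, after enlarging $s$ and $K$, (A3) follows from (A2) and the eigenvalue condition of [1]. We take the covariates to be bounded, as in the proof of Theorem 2 of [1].

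For large $d$, (A3) covers centred genotypes in unknown, well-conditioned linkage blocks of bounded size. By [23], it also covers well-conditioned matrices with exponentially decaying off-diagonal entries, provided $s\ge C\log n$. No continuity of $\Sigma(z)$ is required.

Assumption (A4) allows asymmetry, heteroscedasticity and infinite variance. For bounded $s$, the second part of (A5) holds whenever $\eta$ is below a small constant. Indeed, Lemma 1(i) gives $\eta\le\theta^{1+2rp}$, and $\nu+1/r<1+2rp$.

**Theorem 1.** *Assume (A1)–(A5). With probability at least $1-\alpha$, the following statements hold for every replacement of at most $m$ records.*

*(1) We have $\hat{\mathcal V}\subset\mathcal V$ and $\mathcal Z\subset\hat{\mathcal Z}$. Every $j\in\mathcal V$ with $\|\beta_j-\bar\beta_j\|\ge C\rho$ belongs to $\hat{\mathcal V}$. Every $j\in\mathcal C$ with $|\beta_j|\ge C\tau$ belongs to $\hat{\mathcal C}$.*

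*(2) $\max_{0\le j\le d}\|\hat\beta_j-\beta_j\|\le C(a_0+\rho)$.*

*In addition, for each single $j$, with probability at least $1-n^{-2}-\exp(-n^{1/(r\nu+1)})$,*

$$
\|\hat f_j-\beta_j\|\le C\{a_0+(m/n)^\kappa\}. \tag{5}
$$

The structure is therefore recovered exactly when all non-zero effects exceed their thresholds. Weaker effects do not disturb the classification of the others, and the thresholds do not involve $s$. Taking $q=2$, $m=0$, $\alpha=1/n$ and a fixed model gives both conclusions of Theorem 1 of [1]. In that model the classification stays consistent for every $m=o(n)$, and the rate $n^{-r/(2r+1)}$ persists for $m=O(n^{1/(2r+1)})$.

The next theorem shows that neither threshold can be lowered by more than a constant factor.

**Theorem 2.** *Let $m+t\le n$, and let $K$ exceed a constant depending only on $r$. Consider any rule that, on clean data from any law satisfying (1) and (A1)–(A4) with $\beta\equiv0$, declares all $d$ effects zero with probability at least $1-\alpha$.*

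*(1) There is a law satisfying these assumptions whose only non-zero coefficient $\beta_j$, $j\ge1$, has $\|\beta_j-\bar\beta_j\|\ge c\rho$, and a randomized replacement of at most $m$ responses, under which the rule declares all effects zero with probability at least $3/8$.*

*(2) The same holds with a constant coefficient $\beta_j\ge c\tau$.*

The terms $\rho_1$ and $\rho_2$ are the white noise terms of [10], and $\rho_2$ matters when $\log d$ is large. For $q\ge2$, the term $\rho_5$ reflects the erasure of one bump, as in [17]. For $q<2$, it reflects the erasure of rare large responses over the whole range of $Z$.

The terms $\rho_3$ and $\rho_4$ describe cheaper attacks. An interaction may be carried by rare large responses, and it is then visible only through agreement between their signs and nearby data. Destroying their agreement with one another gives $\rho_3$. Reversing their agreement with the ordinary responses gives $\rho_4$.

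All these phases can occur in one model. Take $r=2$, $q=19/9$, fixed $d$ and $\alpha$, and $m=n^x$. Then (2) gives:

| Range of $x$ | $[0,4/45]$ | $[4/45,3/23]$ | $[3/23,9/41]$ | $[9/41,1)$ |
|---|---|---|---|---|
| Order of $\rho$ | $\rho_1$ | $\rho_3$ | $\rho_4$ | $\rho_5$ |

For inference on the constants we refit. Put $\mathcal V_0=\mathcal V\cup\{0\}$, and define $\hat{\mathcal V}_0$ likewise. Take dyadic intervals of length $h\asymp n^{-1/2}$, and now let $U_i=X_{i,\hat{\mathcal V}_0}\otimes\phi_I(Z_i)$. Retain the intervals on which all eigenvalues of $N^{-1}\sum_{Z_i\in I}U_iU_i^T$ lie in $[1/A_7,A_7]$. Clip the responses at $M_*=(n/m)^{1/q}$, with no clipping if $m=0$. On the retained intervals, fit by least squares piecewise polynomials of degree $\ell$ for $\hat{\mathcal V}_0$ and constants $\hat\beta^*$ for $\hat{\mathcal C}$.

**Theorem 3.** *Assume (A1)–(A5) with $q\ge2$ and $\alpha=1/n$. Suppose that $\mathcal V$, $\mathcal C\neq\emptyset$, the non-zero coefficients and the law of $(Z,\varepsilon,X_{\mathcal V_0\cup\mathcal C})$ do not depend on $n$, and that $\mathrm{Var}(\varepsilon\mid X,Z)=\sigma^2$. If $m=o(n^{1-p/2})$, then*

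$$
\sqrt n(\hat\beta^*-\beta_{\mathcal C})\xrightarrow{d}N(0,\sigma^2\Xi^{-1}),\qquad
\Xi=E\big[(\Sigma_{\mathcal{CC}}-\Sigma_{\mathcal{CV}_0}\Sigma_{\mathcal V_0\mathcal V_0}^{-1}\Sigma_{\mathcal V_0\mathcal C})(Z)\big].
$$

This is the limit of least squares with known structure and clean data. For $q=2$ the condition means that $m=0$ eventually. If $m/n^{1-p/2}\to\infty$, Theorem 2(2) rules out uniform root-$n$ consistency over the class.

## 3 Discussion

Theorems 1 and 2 determine the smallest identifiable effects, up to constants, jointly in $n$, $d$, $m$ and $\alpha$ throughout the range (A5). Interactions too weak to be estimated can still be identified from corrupted data, and (2) shows when this advantage is lost.

The results have limits. They concern the procedure of Section 2.2 and make no claim about the SCAD estimator. The tuning depends on $(r,q,K,s,m)$, the constants are not optimized, and we report no numerical study. We do not determine the thresholds outside (A5) or for general dense inverse Gram matrices. Finally, the least favourable error laws depend on the covariates, so smaller thresholds may hold for narrower classes such as Gaussian errors.

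## Appendix: Technical Proofs

### Useful notations and lemmas

Put $L=\log(nd)\ge t$, $k=\rho^{-1/r}$ and $v=\rho^{2-\nu}k/n$. At length $h$, put

$$
\delta=(L/N)^{1/2},\qquad \chi(h)=s\delta\{L+(L/N)^{1/\nu}/a\}.
$$

Let $m_I$ count the replaced records whose clean or observed exposure lies in $I$, and let $\eta_I=m_I/N$. Over disjoint intervals, $\sum m_I\le2m$.

**Lemma 1.** *(i) If $\eta\le1$, then*

$$
\lambda\rho^{1-p}\eta\le\rho^2,\quad \lambda^2\le\rho^2\max(1,k/t),\quad v\le\lambda^2,\quad v^2t/k\le\rho^4,\quad \eta\le\theta^{1+2rp}.
$$

*Also $a_0\le\lambda$ and $a_0e^{-\lambda/(\nu a_0)}\le C\rho$.*

*(ii) Under (A5), $n^{-1/\nu}\le\tau\le\rho\le Cc_0^{1/\nu}/s$, $\ sLa_0\le c_0\theta$ and $\theta\ge n^{-1/2}$.*

*(iii) Under (A5), every $h\in\mathcal H$ satisfies $\chi(h)\le Cc_0$ and $La/(Na^\nu)\le Cc_0/s$. Moreover, $\chi(h(\rho))\le Cc_0\theta$.*

*Proof.* (i) Call the second and third entries of (4) $\lambda_2$ and $\lambda_3$. The first inequality follows, for the three entries in turn, from $\rho\ge\rho_5$, $\rho\ge\rho_4$ and $\rho\ge\rho_3$.

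From $\rho\ge\rho_1$ we get $\lambda_2^2\le\rho^2(k/t)^{1/2}$. From $\rho\ge\rho_3$ and $\eta\ge t/n$ we get $\lambda_3^2\le\rho^2k/t$. Since $v=\lambda_2^2$ if $\nu=2$ and $v=\rho\lambda_3$ if $\nu=p$, the next three inequalities follow. In particular $\theta\ge k^{-1/2}$, so $\eta\le\theta\rho^p\le\theta^{1+2rp}$.

The last two claims are clear if $\rho\ge a_0$. Otherwise, use $\lambda_2=a_0(a_0/\rho)^{1/(2r)}$ when $\nu=2$, and $\lambda_3=a_0(a_0/\rho)^{p-1+1/r}$ when $\nu=p$.

(ii) Put $\bar k=n^{2/(2r\nu+1)}$. Then $n=\bar k^{r\nu+1/2}$, and (A5) gives $sL^{3/2}\le c_0\bar k^{r-1}$ and $s^\nu\eta\le2c_0$. Using $\rho_1$ if $\nu=2$ and $\rho_3$ otherwise, we have $\rho\ge\bar k^{-r}$. Hence $\theta\ge\bar k^{-1/2}\ge n^{-1/2}$. Since $a_0\le\bar k^{-r+1/4}$, it follows that $sLa_0\le c_0\theta$.

The number $x=\max(a_0,\eta^{1/\nu})\le1$ satisfies $nx^{\nu+1/r}\ge1$ and $x^\nu\ge\eta\ge t/n$. Together with $\kappa\ge1/\nu$, these imply $x\ge\rho_l$ for each $l$. Thus $\rho\le x\le Cc_0^{1/\nu}/s$. The bounds on $\tau$ are immediate.

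(iii) We have $\chi(h)\le c_0\bar k^{r-1}N^{-1/2}\{1+(Na^\nu)^{-1/\nu}\}$, and this bound decreases in $h$.

- At $h=n^{-1/(r\nu)}\in[\bar k^{-5/4},\bar k^{-1}]$, we have $N\ge\bar k^{2r-3/4}$ and $Na^\nu=h$. The bound is at most $2c_0$.
- At $h=1/\bar k$, we have $N\ge\bar k^{2r-1/2}$ and $Na^\nu=\bar k^{-1/2}$. The bound is at most $2c_0\bar k^{-1/2}\le2c_0\theta$.

Finally, $a/(Na^\nu)$ decreases in $h$ and equals $h^{r-1}\le\bar k^{1-r}$ at $h=n^{-1/(r\nu)}$. Dyadic rounding changes only constants. □

Consequently, for small $c_0$, all lengths used in Stages 1–4 belong to $\mathcal H$. On $\mathcal H$ we have

$$
L\le N,\qquad s\delta L\le Cc_0,\qquad sL/N\le Ca,\qquad 1/n\le C\theta a. \tag{B.1}
$$

Let $\gamma_I$ have blocks $(\beta_j^{(l)}(z_I)h^l/l!)_{l\le\ell}$. It has at most $\bar s$ non-zero entries, $\|\gamma_I\|_\infty\le K$, and $|\beta_j-\phi_I^T(\gamma_I)_j|\le Ca$ on $I^*$. Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

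**Lemma 2.** *In a local fit, let $w=\hat g-\hat G\gamma_I$ and $\Delta\ge\max(\|\hat G-G_I\|_{\max},1/n)$. If $s\Delta\le c$, then*

$$
\|\hat\gamma-\gamma_I-\Omega_Iw\|_\infty\le C(s\Delta\|w\|_\infty+1/n).
$$

*Proof.* If $x$ has at most $\bar s$ non-zero entries and $\|y-x\|_\infty\le b$, then

$$
\|Hy-x\|_\infty\le2b,\qquad \|Hy-x\|_1\le4\bar sb. \tag{B.2}
$$

Indeed, if a coordinate $l$ in the support of $x$ is dropped, some coordinate outside that support is kept. Hence $|y_l|\le b$ and $|x_l|\le2b$.

The $l$th row $\omega_l$ of $\Omega_I$ is feasible and has objective at most $K\Delta$. Therefore $\|G_I(\check\omega_l-\omega_l)\|_\infty\le2K\Delta$ and $\|\check\omega_l-\omega_l\|_\infty\le2K^2\Delta$. By (A3) and (B.2), each row of $\hat\Omega-\Omega_I$ has maximum norm at most $C\Delta$ and $\ell_1$ norm at most $Cs\Delta$. The absolute row sums of $\hat\Omega$ and $G_I$ are bounded, so $\|\hat\Omega\hat G-\mathrm{Id}\|_{\max}\le C\Delta$.

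After an update (3) from $\gamma$, the error is

$$
(\mathrm{Id}-\hat\Omega\hat G)(H\gamma-\gamma_I)+\hat\Omega w.
$$

By (B.2), the first term has maximum norm at most $Cs\Delta\|\gamma-\gamma_I\|_\infty\le\frac12\|\gamma-\gamma_I\|_\infty$. After $\lceil\log_2n\rceil$ updates, the error is thus at most $K/n+2K\|w\|_\infty$. Apply the display once more and subtract $\Omega_Iw$. □

The following quantities use the **clean** sample only. Let $\mathcal D=(X_i,Z_i)_{i\le n}$, and put $e_i=[\varepsilon_i]_M-E([\varepsilon_i]_M\mid\mathcal D)$. Since $M^{1-q}=a$, (A4) gives

$$
E(|\varepsilon_i|1\{|\varepsilon_i|>M\}\mid\mathcal D)\le Ca,\qquad |e_i|\le2M\le2a^{1-\nu},\qquad E(e_i^2\mid\mathcal D)\le Ca^{2-\nu}. \tag{B.3}
$$

Let $n_I$ be the number of clean exposures in $I$. With sums over these indices, define

$$
G_I^\circ=\frac1N\sum U_iU_i^T,\qquad W_I=\frac1N\sum U_ie_i,\qquad D_I=\frac1N\sum\min(|\varepsilon_i|,2sK^2)1\{|\varepsilon_i|>M\},
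$$

$$
B_I=\frac1N\sum U_i\big\{X_i^T\beta(Z_i)-U_i^T\gamma_I+E([\varepsilon_i]_M\mid\mathcal D)\big\}.
$$

**Lemma 3.** *With probability at least $1-n^{-2}$, for all $h\in\mathcal H$ and all dyadic $I$ of length $h$,*

$$
n_I\le CN,\qquad \|G_I^\circ-G_I\|_{\max}\le C\delta,\qquad \|B_I\|_\infty\le Ca, \tag{B.4}
$$

$$
D_I\le Ca,\qquad \|W_I\|_\infty\le Ca\Big(1+\frac L{Na^\nu}\Big),\qquad \sum_{|I|=h}h\|W_I\|_\infty\le C\{aL+(L/N)^{1/\nu}\}. \tag{B.5}
$$

*Proof.* Consider i.i.d. summands that vanish unless $Z_i\in I$, are bounded by $b$, and have second moment at most $V$ given $Z_i$. By Bernstein's inequality, their centred sum divided by $N$ is at most $C(\sqrt{VL/N}+bL/N)$ in absolute value. The exceptional probability is any prescribed negative power of $nd$. We apply this at most $Cnd^2$ times.

The first two bounds in (B.4) follow directly. In a coordinate of $B_I$, the Taylor term has mean $O(a)$ given $Z_i$, by the row sum bound in (A3). It is bounded by $Csa$, so its fluctuation is at most $Csa\delta\le Ca$. The clipping bias is $O(a)$ by (B.3). Similarly, $D_I\le C(a+sL/N)\le Ca$, and (B.3) gives the bound on $\|W_I\|_\infty$.

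For the last bound, put $a'=\max\{a,(L/N)^{1/\nu}\}$ and $M'=(a')^{1-p}\le M$. The vector $W_I'$ defined with $M'$ in place of $M$ satisfies $\|W_I'\|_\infty\le Ca'$ by the same argument. The variables $\zeta_i=|[\varepsilon_i]_M-[\varepsilon_i]_{M'}|$ lie in $[0,M]$ and have conditional mean at most $Ca'$. Another application of Bernstein's inequality gives

$$
\sum_{|I|=h}h\|W_I-W_I'\|_\infty\le\frac Kn\sum_{i=1}^n\{\zeta_i+E(\zeta_i\mid\mathcal D)\}\le C(a'+ML/n).
$$

Finally, $M/n\le Ca$ because $na^p\ge na^\nu\ge c$. □

On $I^*$ define

$$
b_{jI}=\phi_I^T(\gamma_I+\Omega_IB_I)_j-\beta_j,\qquad \xi_{jI}=\phi_I^T(\Omega_IW_I)_j .
$$

The function $b_{jI}$ is determined by $\mathcal D$, and $|b_{jI}|\le Ca$ under (B.4). Also

$$
\xi_{jI}(z)=N^{-1}\sum_{Z_i\in I}\pi_{ij}(z)e_i,\qquad |\pi_{ij}(z)|\le C, \tag{B.6}
$$

with weights determined by $\mathcal D$. Given $\mathcal D$, the processes $\xi_{jI}$ for disjoint intervals are independent.

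**Lemma 4.** *Under (B.4) and (B.5), for every corruption, every $j$ and every $I$ with length in $\mathcal H$, we have on $I^*$*

$$
|\hat\beta_{jI}-\beta_j|\le C/s,\qquad |\hat\beta_{jI}-\beta_j-b_{jI}-\xi_{jI}|\le C(M\eta_I+R_I),
$$

*where $R_I=\theta a+s\delta(a+\|W_I\|_\infty)$. If $h\in\mathcal H_0$, then $R_I\le Ca$. The average $\sum_{|I|=h}hR_I$ is at most $Ca$ for all $h\in\mathcal H$, and at most $C\theta\rho$ for $h=h(\rho)$.*

*Proof.* Suppose a local fit has $|\mu(x,z)-x^T\beta(z)|\le\Gamma\le sK^2$ for all admissible $(x,z)$. The argument is deterministic, so $\mu$ may depend on the corrupted data.

Every record satisfies $|y_i-U_i^T\gamma_I|\le M+2\Gamma+Csa\le C(M+\Gamma)$. Restoring the clean records while keeping $\mu$ fixed therefore changes each entry of $w$ by at most $C(M+\Gamma)\eta_I$. It changes each entry of $\hat G$ by at most $C\eta_I$. For a clean record,

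$$
|y_i-X_i^T\beta(Z_i)-[\varepsilon_i]_M|\le\min(|\varepsilon_i|,2\Gamma)1\{|\varepsilon_i|>M\}.
$$

Using $M\ge1$ and the bound on $D_I$, we obtain

$$
\|w-W_I-B_I\|_\infty\le C\{\min(1,\Gamma)a+(M+\Gamma)\eta_I\}, \tag{B.7}
$$

and we may take $\Delta=C(\delta+\eta_I)$ in Lemma 2.

In Stage 1, $a$ lies between $2^{-r}\theta/(A_1s)$ and $\theta/(A_1s)$. For small $c_0$, Lemma 1(ii) gives $a\ge La_0$, hence $Na^\nu\ge L$. The second part of (A5) gives $\eta_I\le a^\nu$. As $M+\Gamma\le Ca^{1-\nu}$, we get $\|w\|_\infty\le Ca$ and $s\Delta\le Csa\le C/A_1$, with constants independent of $A_1$. For large $A_1$, Lemma 2 and (B.2) yield, at every $z$,

$$
\max_j|\tilde\beta_j-\beta_j|\le Ca\le1/s,\qquad K\sum_j|\tilde\beta_j-\beta_j|\le Csa\le\theta .
$$

Thus (B.7) applies in Stage 2 with $\Gamma=\theta$, and the first assertion follows from the clipping in that stage.

By (B.5) and Lemma 1(iii), $a+\|W_I\|_\infty\le C/s$. For large $A_2$, the value $\beta_j+b_{jI}+\xi_{jI}$ therefore lies in the window $\tilde\beta_j\pm A_2/s$, and clipping cannot increase the distance to it. If $s\eta_I$ exceeds a small constant, this distance is at most $2A_2/s\le CM\eta_I$. Otherwise Lemma 2 and (B.7) bound it by

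$$
C\{\theta a+M\eta_I+s(\delta+\eta_I)(a+\|W_I\|_\infty+M\eta_I)+1/n\}\le C(M\eta_I+R_I).
$$

On $\mathcal H_0$ we have $Na^\nu\ge1$, so $R_I\le Ca(1+s\delta L)\le Ca$. In general, (B.5) gives $\sum hR_I\le Ca\{\theta+\chi(h)\}$. Lemma 1(iii) completes the proof. □

### Proof of Theorem 1

We condition on a design $\mathcal D$ satisfying (B.4) and bound the probabilities of events involving only the clean processes $\xi_{jI}$. These events are then intersected with (B.5), so that Lemma 4 applies.

For statements (1) and (2), each $j$ requires a bounded number of such events. Each fails with probability at most $2e^{-C't}$, where $C'$ may be any large constant. Since $de^{-t}=\alpha$ and $t\ge\log8$, the total failure probability is at most $n^{-2}+\alpha/2\le\alpha$.

**(A) The means.** At length $h(\tau)$, (B.6) shows that $\sum_I\int_I\xi_{jI}$ is $n^{-1}$ times a sum of the $e_i$ with bounded weights. By (B.3) and Bernstein's inequality, its absolute value is at most

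$$
C\{(\tau^{2-\nu}t/n)^{1/2}+\tau^{1-\nu}t/n\}\le C\tau,
$$

because $t/n\le\tau^\nu$. Also $\sum_IhM\eta_I\le2M\eta\le C\tau$. Lemma 4 gives

$$
|\hat c_j-\bar\beta_j|\le C\tau. \tag{B.8}
$$

**(B) The curves.** Consider intervals with length in $\mathcal H_0$. Call $I$ *damaged* if $\eta_I>a^p$, and *noisy* if $\sup_I|\xi_{jI}|>C_1a$. Apply Bernstein's inequality to the $\ell+1$ coefficients of $\xi_{jI}$. Since $Na^\nu\ge1$, a large $C_1$ gives

$$
P(I\text{ is noisy}\mid\mathcal D)\le e^{-2Na^\nu}.
$$

If $I$ is neither damaged nor noisy, Lemma 4 gives $|\hat\beta_{jI}-\beta_j|\le A_3a$ on $I$ for large $A_3$.

Let $u(z)$ be the largest $|I|^r$ among damaged intervals containing $z$. For $y\ge a_0$, let $u_y(z)$ be the largest $|I|^r>y$ among noisy intervals containing $z$. Empty maxima are zero.

If no interval containing $z$ with length at least $h$ is damaged or noisy, then $\hat h\le h$ and $|\hat f_j(z)-\beta_j(z)|\le3A_3h^r$. If the longest interval containing $z$ is itself damaged or noisy, we use instead the bound $C/s$ of Lemma 4, which is of order $|I|^r$ for that interval. Hence, for large $A_4$,

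$$
|\hat f_j-\beta_j|\le A_4(y+u+u_y). \tag{B.9}
$$

The maximal damaged intervals are disjoint, so $\int u^p\le2m/n$. A damaged interval has $na^{p+1/r}<m$, so $u\le(m/n)^{r/(rp+1)}$. Use $\|u\|\le(\int u^p)^{1/p}$ if $p\ge2$, and $\|u\|^2\le(\sup u)^{2-p}\int u^p$ if $p<2$. In both cases $\|u\|\le C(m/n)^\kappa$.

Next, $n\int u_y^\nu$ is the sum of $Na^\nu$ over the maximal noisy intervals with $a>y$. These form a disjoint family. Summing over all disjoint families and using conditional independence gives

$$
E\Big[\exp\Big(n\int u_y^\nu\Big)\Bigm|\mathcal D\Big]\le\prod_{I:\,a>y}(1+e^{-Na^\nu})\le\exp\big(Cna_0^\nu e^{-y/a_0}\big).
$$

For the last step, each length has $1/h\le na_0^\nu$ intervals, $Na^\nu\ge a/a_0$, and the values of $a$ form a geometric sequence.

By Markov's inequality, $\nu\ge2$ and (B.9), outside an event of conditional probability $e^{-x}$,

$$
\big\|(|\hat f_j-\beta_j|-A_4y)_+\big\|\le C\big\{(m/n)^\kappa+a_0e^{-y/(\nu a_0)}+(x/n)^{1/\nu}\big\}.
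$$

Taking $y=a_0$ and $x=na_0^\nu$ proves (5). Taking $x=C't$, first with $y=a_0$ and then with $y=\lambda$, and using Lemma 1(i), we get

$$
\|\hat f_j-\beta_j\|\le C(a_0+\rho),\qquad \big\|(|\hat f_j-\beta_j|-A_4\lambda)_+\big\|\le C\rho. \tag{B.10}
$$

**(C) The product statistic.** By (B.8), $\check c_j$ belongs to the non-random set of multiples of $\rho$ within $C\rho$ of $\bar\beta_j$. This set has bounded size. We fix an element $c_*$ of it and take a union bound afterwards. Put

$$
g=\beta_j-c_*,\qquad \bar g=\min(|g|,\lambda),\qquad Q=\|\bar g\|^2.
$$

We claim that, when $\check c_j=c_*$,

$$
cQ-C\rho^2\le S_j\le C(Q+\rho^2). \tag{B.11}
$$

If $\lambda=\rho$, this holds because $|S_j|\le\rho^2$ and $Q\le\rho^2$. Assume $\lambda>\rho$. Lemma 1(i) then gives $t<k$ and $\lambda^2t/k\le\rho^2$.

Work at length $h(\rho)\asymp1/k$, and define

$$
F_I=\psi(g+b_{jI}+\xi_{jI}),\qquad S^\circ=\sum_P\int_PF_{P^-}F_{P^+}.
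$$

The function $\psi$ is 1-Lipschitz and bounded by $\lambda$. Lemmas 4 and 1(i) give, for every corruption with $\check c_j=c_*$,

$$
|S_j-S^\circ|\le C\lambda\sum_Ih(M\eta_I+R_I)\le C\lambda(\rho^{1-p}\eta+\theta\rho)\le C\rho^2. \tag{B.12}
$$

Because the errors may be asymmetric, we must control the bias caused by $\psi$. Fix $z$ and replace the summands in (B.6), one at a time, by centred normal variables with the same variances (Lindeberg's method). We have $|\psi'''|\le C\lambda^{-2}$ and

$$
E(|e_i|^3\mid\mathcal D)\le C(1+M^{3-q})=C(1+M^2a).
$$

By Taylor's theorem, the conditional mean of $F_I(z)$ changes by at most

$$
C\frac{1+M^2a}{N^2\lambda^2}\le C(N^{-1}+a)\le C\rho .
$$

Here we used $N\lambda^2\ge c$ and $N\lambda\ge cM$, which follow from (4), together with (B.1). Since $|b_{jI}|\le C\rho$,

$$
E(F_I(z)\mid\mathcal D)=\Psi(g(z))+O(\rho),
$$

where $\Psi$ is the convolution of $\psi$ with a centred normal law of variance at most $Cv\le C\lambda^2$.

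The function $\Psi$ is odd, increasing, 1-Lipschitz and bounded by $\lambda$, and $\Psi'\ge c$ on $[-\lambda,\lambda]$. Thus $\Psi(g)$ has the sign of $g$, and $c\bar g\le|\Psi(g)|\le\bar g$. The two factors on each $P$ are conditionally independent, so

$$
cQ-C\rho^2\le E(S^\circ\mid\mathcal D)\le C(Q+\rho^2). \tag{B.13}
$$

Furthermore, $E(F_I^2\mid\mathcal D)\le C(\bar g^2+\rho^2+v)$. The terms of $S^\circ$ are conditionally independent and bounded by $C\lambda^2/k$. By the Cauchy–Schwarz inequality and $\bar g\le\lambda$, their variances sum to at most $C(\lambda^2Q+\rho^4+v^2)/k$. Bernstein's inequality and Lemma 1(i) give

$$
|S^\circ-E(S^\circ\mid\mathcal D)|\le C\{(\lambda^2Q+\rho^4+v^2)t/k\}^{1/2}+C\lambda^2t/k\le C(\rho\sqrt Q+\rho^2).
$$

Together with (B.12) and (B.13), this proves (B.11).

**(D) Classification.** Take $g=\beta_j-\check c_j$. If $\beta_j$ is constant, then $|g|\le C\rho$. By (B.10) and (B.11), $T_j+(S_j)_+^{1/2}\le C\rho$, so $j\notin\hat{\mathcal V}$ for large $A_5$. For large $A_6$, (B.8) then proves the assertions about zero and constant effects.

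For any $j$, taking $A_4\ge1$, we have $|g|\le(|g|-2A_4\lambda)_++2A_4\bar g$. The triangle inequality, (B.10) and (B.11) give

$$
\|\beta_j-\bar\beta_j\|\le\|g\|\le T_j+C\rho+2A_4\sqrt Q\le C\{T_j+(S_j)_+^{1/2}+\rho\}.
$$

Hence every $j\ge1$ outside $\hat{\mathcal V}$ satisfies $\|\beta_j-\bar\beta_j\|\le C\rho$, which completes (1). Such a $j$ also satisfies $|\hat\beta_j-\bar\beta_j|\le C\tau$ by (B.8). For the remaining indices, use (B.10). This proves (2). □

### Proof of Theorem 2

We use Ingster's random sign mixtures [9] and the rare large responses familiar from mean estimation [24].

Let $Z$ be uniform, and let $X_1,\dots,X_d$ be independent uniform signs, independent of $Z$. Then $\Sigma(z)$ is the identity, and $G_I$ is block diagonal with Hilbert matrix blocks. Thus (A2) and (A3) hold for large $K$.

In this proof $a\in(0,1/2]$ is free and $k=\lceil a^{-1/r}\rceil$. Divide $[0,1]$ into $k$ equal cells. Fix a non-zero smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $|\varphi|\le1/2$. For $\omega\in\{-1,0,1\}^k$, put

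$$
f_\omega(z)=\sum_{b=1}^k\omega_b\varphi(kz-b+1).
$$

Scale $\varphi$ so that every $2af_\omega$ satisfies (A1). Unless stated otherwise, $\omega$ is uniform on $\{-1,1\}^k$, so that $\|f_\omega\|=\|\varphi\|$.

For $|f|\le1$, define two laws in which $|Y|$ is independent of $(X,Z)$.

- *Dense law.* $|Y|=1$, and the sign of $Y$ has conditional mean $af(Z)X_j$.
- *Rare law.* $|Y|=a^{1-p}$ with probability $a^p$, and $Y=0$ otherwise. The sign of a non-zero $Y$ has conditional mean $f(Z)X_j$.

In both, $\beta_j=af$ is the only non-zero coefficient and $E(|Y|^q\mid X,Z)=1$. Hence (A4) holds.

**(A) No corruption.** Put $x=na^2$ for the dense law and $x=na^p$ for the rare law. Let $P_0$ be the sample law for $f=0$. Let $P_1$ be the mixture over $\omega$ and a uniform $j\in\{1,\dots,d\}$.

Under $P_0$, likelihood ratios with different $j$ have product mean one. For equal $j$, the product mean is $(1+xn^{-1}\int f_\omega f_{\omega'})^n$. Therefore

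$$
\chi^2(P_1,P_0)\le d^{-1}\{\cosh^k(x/k)-1\}\le d^{-1}\{e^{\min(x,x^2/k)}-1\}.
$$

If $\min(x,x^2/k)\le t/4$, this is at most $e^t/(4d)=1/(4\alpha)$. By the Cauchy–Schwarz inequality, the $P_1$ probability of reporting any effect is then at most $\alpha+(\alpha\chi^2)^{1/2}\le5/8$. The same bound holds for some component of the mixture.

This proves (1) with $\rho$ replaced by any of

$$
\rho_1,\qquad\rho_2,\qquad(t/n)^{1/p},\qquad(t/n^2)^{r/(2rp+1)}.
$$

For $f\equiv1$, the divergence is at most $(e^x-1)/d$. This proves (2) with $\tau$ replaced by $(t/n)^{1/\nu}$.

If $m<t$, the theorem follows, since $\eta\le2t/n$, $\rho_4\le\max(\rho_3,\eta^{1/2})$ and $\rho_5\le\eta^{1/\nu}$.

Assume from now on that $m\ge t$, so $\eta\le2m/n$, and take $j=1$. It suffices to couple a sample from a mixture of alternatives with a sample from a mixture of laws having $\beta\equiv0$, so that the covariates agree and the expected number of different responses is at most $m/2$. Call this expectation the *cost*.

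Given the first sample, the adversary draws the second and substitutes it if at most $m$ responses differ. By Markov's inequality, this happens with probability at least $1/2$. The rule then reports no effect with probability at least $1/2-\alpha\ge3/8$ under the mixture, and hence under one of its components.

**(B) Erasure.** Under the rare law, set all non-zero responses to zero. The cost is $na^p$, so we may take $a\asymp\eta^{1/p}$. With $f\equiv1$ this completes (2). With $f=f_\omega$ it gives separation of order $\eta^{1/p}$ in (1).

Alternatively, use the rare law on the first cell only, with $\omega=(1,0,\dots,0)$ and $Y=0$ elsewhere. The cost is at most $na^{p+1/r}$, and the separation is $a\|\varphi\|k^{-1/2}\asymp a^{1+1/(2r)}$. Taking $a\asymp\eta^{r/(rp+1)}$ gives order $\eta^{(2r+1)/(2rp+2)}$. The larger of these two separations has order $\rho_5$.

**(C) Agreement among large responses.** Use the rare law with $f_\omega$, and condition on all $(X_i,Z_i,|Y_i|)$. Under the mixture, signs in different cells are independent. In a cell with exactly one non-zero response, its sign is uniform.

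In every cell with at least two non-zero responses, redraw the signs independently and uniformly. The result has exactly the rare law with $f=0$. The cost is at most $n^2a^{2p}/k\le n^2a^{2p+1/r}$. This is at most $m/2$ when $a$ is a small multiple of $\rho_3$.

**(D) Agreement between large and ordinary responses.** Define two laws $Q_\omega^+$ and $Q_\omega^-$. Independently of $(X,Z)$, a response is *large* with probability $a^p$ and *ordinary* otherwise.

- An ordinary response has absolute value $1$ and sign mean $a(1-a^p)^{-1}f_\omega(Z)X_1$.
- A large response has absolute value $a^{1-p}$ and sign mean $\pm f_\omega(Z)X_1$ under $Q_\omega^\pm$.

Both laws have $E(|Y|^q\mid X,Z)\le2$. Under $Q_\omega^+$ we have $\beta_1=2af_\omega$. Under $Q_\omega^-$ the two contributions cancel, so $\beta\equiv0$.

The covariates, the labels "large" or "ordinary", and the ordinary responses have the same joint law under both mixtures. Make them equal. Given these data, the $\omega_b$ are independent, with posterior means $u_b$.

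The large responses in cell $b$ are generated by the same kernel, from $\omega_b$ in one mixture and from $-\omega_b$ in the other. These two signs have conditional laws at total variation distance $|u_b|$. The large responses in that cell can therefore be coupled to agree with probability at least $1-|u_b|$.

Given only the covariates and labels, the mean of $|u_b|$ equals the total variation distance between the laws of the ordinary responses in cell $b$ under $\omega_b=1$ and $\omega_b=-1$. If there are $n_b$ such responses, Pinsker's inequality bounds this distance by $Ca\sqrt{n_b}$. Given that a particular record is large and lies in cell $b$, the mean of $n_b$ is at most $n/k$. By Jensen's inequality, the cost is at most

$$
Cna^p\cdot a(n/k)^{1/2}\le Cn^{3/2}a^{p+1+1/(2r)}.
$$

This is at most $m/2$ when $a$ is a small multiple of $\rho_4$. All five terms of (2) are now covered. □

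### Proof of Theorem 3

Here $\rho\to0$ and $\tau\to0$. By Theorem 1, we may take the selected sets to be the true ones. Constants in this proof may depend on their fixed sizes.

First consider the clean sample. By Bernstein's inequality, the local second moment matrices of $(U_i,X_{i\mathcal C})$ differ from their expectations by $o_p(1)$, uniformly over the intervals. By (A2) and (A3), for large $A_7$, their $U$ blocks all have eigenvalues in $[2/A_7,A_7/2]$ with probability tending to one.

Let $\tilde X_i$ be the residual from the regression of $X_{i\mathcal C}$ on $U_i$ within its interval. On the event just described, these residuals are bounded. With $\hat\Xi=n^{-1}\sum_i\tilde X_i\tilde X_i^T$,

$$
\hat\beta^*-\beta_{\mathcal C}=\hat\Xi^{-1}\frac1n\sum_i\tilde X_i\big\{\varepsilon_i+([Y_i]_{M_*}-Y_i)+O(h^r)\big\}.
$$

Up to $o_p(1)$, $\hat\Xi$ is the second moment matrix of the residual of $X_{\mathcal C}$ after population projection on the variables $X_{\mathcal V_0}^Tf(Z)$ with $f$ piecewise polynomial. These spaces increase as $h$ decreases, and their union is dense in the corresponding space with $f\in L_2$. Hence $\hat\Xi\to\Xi$ in probability. The limit is positive definite by (A3).

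Since $r>1$, we have $h^r=o(n^{-1/2})$. The term $[Y_i]_{M_*}-Y_i$ has conditional mean $O((m/n)^{1/p})=o(n^{-1/2})$. Its second moment is at most $E[Y^21\{|Y|>M_*\}]\to0$. Both remainder terms are therefore negligible.

Given the design, $n^{-1/2}\sum_i\tilde X_i\varepsilon_i$ has covariance $\sigma^2\hat\Xi$. The Lindeberg condition holds in probability because the residuals are bounded and $\varepsilon$ has a fixed law with finite variance. This proves the limit for clean data.

Now corrupt the sample, with $m\ge1$. The estimator is $(\sum h\Xi_I)^{-1}\sum h\zeta_I$, with sums over the retained intervals, where

$$
\Xi_I=N^{-1}\sum_{Z_i\in I}\tilde X_i\tilde X_i^T,\qquad \zeta_I=N^{-1}\sum_{Z_i\in I}\tilde X_i[Y_i]_{M_*}.
$$

Both are Schur complements of local moment matrices. On a retained interval, the $U$ block has bounded inverse and, through its intercept entry, bounds the number of records by $A_7N$. Corruption therefore changes $\Xi_I$ by $O(\eta_I)$ and $\zeta_I$ by $O(M_*\eta_I)$.

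An interval can be discarded only if $\eta_I\ge c$, so removing its clean contribution obeys the same bounds. Since $\sum h\eta_I\le2m/n$, the estimator changes by

$$
O_p(M_*m/n)=O_p((m/n)^{1/p})=o_p(n^{-1/2}).
$$

Slutsky's theorem finishes the proof. □

## References

[1] C. Wu, P.-S. Zhong and Y. Cui. High dimensional variable selection for gene-environment interactions. Technical Report RM 701, Michigan State University.

[2] Y. Tang, H.J. Wang, Z. Zhu and X. Song. A unified variable selection approach for varying coefficient models. *Statistica Sinica* 22, 2012.

[3] H. Lian. Flexible shrinkage estimation in high-dimensional varying coefficient models. arXiv:1008.2271.

[4] M.-Y. Cheng, T. Honda, J. Li and H. Peng. Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data. *Ann. Stat.* 42, 2014.

[5] D. Li, Y. Ke and W. Zhang. Model selection and structure specification in ultra-high dimensional generalised semi-varying coefficient models. *Ann. Stat.* 43, 2015.

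[6] O. Klopp and M. Pensky. Sparse high-dimensional varying coefficient model: non-asymptotic minimax study. *Ann. Stat.* 43, 2015.

[7] Y. Lu, T. Zhang, Y. Wang and M. Ran. Group-sparse smoothing for longitudinal models with time-varying coefficients. arXiv:2603.07656.

[8] C. Wu, X. Shi, Y. Cui and S. Ma. A penalized robust semiparametric approach for gene-environment interactions. *Stat. Med.* 34, 2015.

[9] Yu.I. Ingster and I.A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[10] L. Comminges and A. Dalalyan. Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Stat.* 40, 2012.

[11] S. Narayanan. Private high-dimensional hypothesis testing. *COLT*, 2022.

[12] C. Canonne, S.B. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

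[13] Y. Li and M. Neykov. Robust signal detection with quadratically convex orthosymmetric constraints. arXiv:2308.13036.

[14] E.Y.N. Tang, Y. Chen, M. Li and Y. Yu. Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

[15] C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[16] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717.

[17] P. Zhao and Z. Wan. Robust nonparametric regression under poisoning attack. arXiv:2305.16771.

[18] Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

[19] T. Cai, W. Liu and X. Luo. A constrained ℓ1 minimization approach to sparse precision matrix estimation. *J. Amer. Stat. Assoc.* 106, 2011.

[20] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2014.

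[21] T. Blumensath and M.E. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27, 2009.

[22] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Stat.* 6, 1997.

[23] S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7, 1990.

[24] L. Devroye, M. Lerasle, G. Lugosi and R.I. Oliveira. Sub-Gaussian mean estimators. *Ann. Stat.* 44, 2016.
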